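\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\om}{\omega}
\newcommand{\bom}{\bar\omega}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

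\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Game with Delay: Convergence of the Nash System for Smooth Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $N$-player game in which scalar states are driven by nondegenerate additive noise and by delayed controls. The delay is an arbitrary finite signed measure, so pointwise delays are allowed. The cost of control is quadratic. The state costs are smooth functions of the state and of the empirical measure, with bounded derivatives, and are displacement monotone up to an explicit defect. For large $N$ we construct a classical solution of the closed-loop Nash system. We show that the master equation has a unique classical solution with bounded Lipschitz derivatives, and that the equilibrium values and feedbacks converge to it at rate $1/N$, uniformly in the player and in the state. The rate is optimal for the values.
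\end{abstract}

\section{Introduction}\label{sec:intro}

Carmona, Fouque and Sun \cite{CFS} described inter-bank lending by a linear-quadratic game. In \cite{CFMS} the banks must also repay their loans after a time $\tau$. The drift of bank $i$ becomes $\alpha^i_t-\alpha^i_{t-\tau}$, and a closed-loop equilibrium is obtained by adding the past controls to the state. Fouque and Zhang \cite{FZ} derived the master equation of this game and solved it by a quadratic ansatz. Their main theorem bounds the distance between the Nash values and the solution of the master equation, averaged over the players, by $C/N$. They leave open the extension to games that are not linear-quadratic.

The later work on games with memory that we know of either keeps a linear-quadratic structure or concerns the limiting system only. Linear-quadratic master equations in Hilbert spaces are solved in \cite{GR}. For linear-quadratic Volterra games, open-loop equilibria are computed in \cite{ANV}, and approximate equilibria of order $N^{-1/2}$ are built in \cite{FMP}. Nonlinear mean field game systems in Hilbert spaces are studied in \cite{FGS,SW}. Without delay, the rate $1/N$ for nonlinear costs is due to Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, and estimates on the Nash system that are uniform in $N$ are proved in \cite{CJR,JM}. In these three works the noise acts in every direction in which the controls act.

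A delay destroys this property, because a loan moves the repayment schedule and the noise does not. For a single controller, the difficulty is addressed by the partial smoothing method of Gozzi and Masiero \cite{GM1,GM2}. In a game there is a further obstacle. The equation of player $i$ contains derivatives of the other players' value functions in directions without diffusion, so the usual estimates lose a derivative. Already in finite dimension, the solvability of Nash systems with degenerate noise is pointed out as an open problem in \cite{BMM}.

In this paper we answer the question of \cite{FZ} for scalar states, nondegenerate idiosyncratic noise, a quadratic cost of control, and smooth state costs with bounded derivatives that satisfy the monotonicity condition (A2) below. The delay is any finite signed measure, and a common noise is allowed. For all large $N$ we construct a classical solution $V^N$ of the Nash system. We also construct the classical solution $U$ of the master equation, and we prove (Theorem \ref{thm:main}) that
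\[
\max_{1\le i\le N}\ \sup_{t,z}\ \big|V^{N,i}(t,z)-U(t,z^i,m_z)\big|\le \frac CN,\qquad m_z=\frac1N\sum_{j}\delta_{z^j}.
\]
The feedbacks converge at the same rate. For the dynamics of \cite{FZ}, condition (A2) holds for all displacement monotone costs. It also holds for all smooth costs with bounded derivatives when $\tau$ is below a threshold that does not depend on the horizon. The quadratic costs of \cite{FZ} have unbounded derivatives, so we treat them separately. For them, Proposition \ref{prop:LQ} bounds the relative error of each player by $2/N$, for every $N\ge2$, horizon and delay.

The main new tool is the linear estimate of Proposition \ref{prop:linear}. It rests on the fact that the direction in which a loan moves the state becomes the direction of the noise on the date when the loan falls due. We sum the derivatives of all orders along outstanding loans in a single norm, in which no derivative is lost. This norm is modeled on the majorant norms of Cauchy--Kovalevskaya theory \cite{Ni} and on the Lyapunov--Krasovskii functionals of delay equations, but the costs need not be analytic. The other ingredients are borrowed. Forward curves serve as a state in \cite{VZ}, and are close to the state of \cite{VK}. Displacement monotonicity comes from \cite{Ah,GMMZ}, and coupling by reflection from \cite{LR}. We follow \cite{CJR,JM} in viewing the closed-loop system as a perturbation of the open-loop one, and \cite{JM} in building the master equation from uniform estimates on the Nash system.

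Section \ref{sec:game} describes the game and its Nash system, which is solved in Section \ref{sec:nash}. In Section \ref{sec:master} we solve the master equation. Section \ref{sec:conv} contains the uniqueness and convergence results, and Section \ref{sec:concl} lists what remains open.

\section{A differential game with delay}\label{sec:game}

\subsection{The model}

Fix $T,\tau,\sigma>0$, $\sigma_0\ge0$, and a finite signed measure $\theta$ on $[0,\tau]$ with total variation $\Theta>0$. The reserve of bank $i\in\{1,\dots,N\}$ follows
\begin{equation}\label{eq:X}
dX^i_t=\Big(\int_{[0,\tau]}\alpha^i_{t-u}\,\theta(du)\Big)dt+\sigma\,dW^i_t+\sigma_0\,dW^0_t,
\end{equation}
where $W^0,\dots,W^N$ are independent Brownian motions. Controls are progressively measurable and square integrable, and their values before the initial time are given. Bank $i$ minimizes
\[
\E\Big[\int_0^T\Big(\tfrac12(\alpha^i_t)^2+F(X^i_t,m_{X_t})\Big)dt+G(X^i_T,m_{X_T})\Big],\qquad m_x=\frac1N\sum_j\delta_{x^j}.
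\]
The dynamics of \cite{CFMS,FZ} correspond to $\theta=\delta_0-\delta_\tau$ and $\sigma_0=0$. Let $K(u)=\theta([0,u])$ for $u\ge0$, and $K(u)=0$ for $u<0$. Except in Proposition \ref{prop:LQ}, we assume the following.

\begin{itemize}
\item[(A1)] The functions $F,G:\R\times\cP_2(\R)\to\R$ have bounded continuous derivatives of every positive order in $x$, in $\mu$ (in the sense of Lions, see \cite{CD}), and in the variables created by differentiation in $\mu$.
\item[(A2)] There are $\kappa_F,\kappa_G\ge0$ with
\[
\kappa_F\Big(\int_0^T|K(u)|\,du\Big)^2+\kappa_G\int_0^TK(u)^2du<1
\]
such that, for $\Phi=F,G$ and all square integrable $X,X'$ with laws $\mu,\mu'$,
\[
\E\big[(\partial_x\Phi(X,\mu)-\partial_x\Phi(X',\mu'))(X-X')\big]\ge-\kappa_\Phi\,\E|X-X'|^2.
\]
\end{itemize}

Unless stated otherwise, $C$ denotes a constant that depends only on the \emph{data} $T,\theta,\sigma,\sigma_0,F,G$.

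\begin{Example}
Let $\varphi$ be smooth, even and convex, with bounded derivatives of all positive orders. For instance, $\varphi$ may be quadratic on an interval and affine near $\pm\infty$. Costs of the form $\int\varphi(x-y)\mu(dy)$ satisfy (A1), and (A2) with $\kappa_F=\kappa_G=0$. If $\theta=\delta_0-\delta_\tau$, then $K=1_{[0,\tau)}$, and the first inequality in (A2) follows from $\kappa_F\tau^2+\kappa_G\tau<1$. In that case (A1) implies (A2) for small $\tau$, whatever $T$ is.
\end{Example}

\subsection{The Nash system}

Let $\B$ be the space of bounded Borel functions on $[0,T]$ with the supremum norm, and let $\cC\subset\B$ consist of the continuous ones. Products of spaces, including $\R^N$, carry the maximum norm. Put $e_r=1_{[r,T]}$, with $e_r=0$ for $r>T$, and
\[
\one=e_0,\qquad k_t=K(\cdot-t)=\int e_{t+u}\,\theta(du),\qquad\text{so that } |k_t|\le\Theta.
\]
The state of bank $i$ at time $t$ is the path that its reserve would follow without further noise or control:
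\[
z^i(s)=X^i_t+\int_t^{s\vee t}\int_{(r-t,\tau]}\alpha^i_{r-u}\,\theta(du)\,dr.
\]
This continuous curve is a linear image of the state used in \cite{CFMS,FZ}. For $s\ge t$ define
\begin{equation}\label{eq:Z}
Z^i_s=z^i+\int_t^sk_u\alpha^i_u\,du+\big(\sigma(W^i_s-W^i_t)+\sigma_0(W^0_s-W^0_t)\big)\one .
\end{equation}
By Fubini's theorem, the solution of \eqref{eq:X} is $X^i_s=Z^i_s(s)$. We allow any $z\in\B^N$ in \eqref{eq:Z}. The process $Z$ is then continuous with values in $z+\cC^N$.

Write $\partial_{j,h}$ for the derivative with respect to $z^j$ in the direction $h\in\B$. At time $t$, set
\[
\partial_j=\partial_{j,\one},\quad D_j=\partial_{j,k_t},\quad
\cA=\frac{\sigma^2}2\sum_j\partial_j^2+\frac{\sigma_0^2}2\Big(\sum_j\partial_j\Big)^2,\quad
\cL^b=\cA+\sum_jb^jD_j .
\]
The operator $D_j$ plays the role of $B^*\partial_{z^j}$ in \cite{FZ}. Let $F^i(t,z)=F(z^i(t),m_{z(t)})$ and $G^i(z)=G(z^i(T),m_{z(T)})$, and let $\bF,\bG$ be the corresponding vectors. The Nash system is
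\begin{equation}\label{eq:nash}
(\partial_t+\cL^b)V^i+\tfrac12(b^i)^2+F^i=0,\qquad b^j=-D_jV^j,\qquad V^i(T)=G^i.
\end{equation}
Since $k_t$ may jump, every evolution equation in this paper is understood after integration in time, at each point of the state space.

\begin{Definition}
A function $\phi$ on $[0,T]\times\B^N$ belongs to $\cS_n$ if:
\begin{itemize}
\item it is Borel in $t$, and $\phi(\cdot,0)$ is bounded;
\item $\phi(t,z)$ depends only on $z|_{[t,T]}$, and is continuous along bounded pointwise convergent sequences of $z$;
\item its Fr\'echet derivatives in $z$ of orders $1,\dots,n$ exist and are bounded in $(t,z)$.
\end{itemize}
We put $\cS_\infty=\bigcap_n\cS_n$, and use the same notation for vectors. A \emph{classical solution} of \eqref{eq:nash} is a solution in $\cS_4$.
\end{Definition}

For $\phi\in\cS_n$, the derivatives of order less than $n$ are uniform limits of finite differences. They are therefore continuous under bounded pointwise convergence of the point and of the directions. In particular, first derivatives are signed measures when $n\ge2$, and $\cS_\infty$ is stable under $\partial_{j,h}$ and $D_j$. We write $|\phi(t)|_\infty=\sup_z|\phi(t,z)|$. As $\B$ is the bounded pointwise closure of $\cC$, such suprema can be taken over a fixed countable set. Together with the pointwise left continuity of $r\mapsto e_r$, this makes the integrands below measurable.

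By the \emph{flow} of a feedback $b$ we mean the solution of \eqref{eq:Z} with $\alpha_s=b(s,Z_s)$. The next lemma is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:ito}
{\rm(i)} Let $\phi\in\cS_3$, and let $\partial_t\phi$ be bounded at $z=0$ and Lipschitz in $z$, uniformly in $t$. Then $\phi(s,Z_s)-\int_t^s(\partial_t+\cA+\sum_j\alpha^j_uD_j)\phi(u,Z_u)\,du$ is a martingale.

{\rm(ii)} Let $b,f\in\cS_\infty$ with $b$ bounded, and let $g\in\cS_\infty$ be independent of $t$. Then the equation $(\partial_t+\cL^b)\phi+f=0$, $\phi(T)=g$, has a unique solution in $\cS_\infty$.
\end{Lemma}

Applying (i) along the flow of $b$ gives the maximum principle for this equation:
\begin{equation}\label{eq:max}
|\phi(t)|_\infty\le|\phi(t')|_\infty+\int_t^{t'}|f(s)|_\infty\,ds,\qquad t\le t'.
\end{equation}

\subsection{Weights}

A \emph{word} of length $|I|=n$ is a list $I=((j_1,h_1),\dots,(j_n,h_n))$ with $|h_q|\le1$. From now on, a direction called $h$ in a derivative $\partial_{j,h}$ has norm at most one. We write $\partial^I=\partial_{j_1,h_1}\cdots\partial_{j_n,h_n}$, $S(I)=\{j_1,\dots,j_n\}$, and
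\[
\om_i(I)=N^{-\#(S(I)\setminus\{i\})},\qquad \bom(I)=N^{1-\#S(I)} .
\]
The weights ignore the directions. We write $Ij$ for $I$ followed by a letter of index $j$. Thus $\om_i(j)$ equals $1$ if $j=i$ and $1/N$ otherwise, $\om_i\le\bom$, and $\bom(Ij)=\om_j(I)$.

Suppose that $|I|\le5$ and that $I$ is split into complementary subwords $I',I''$. The set $S(Ij)\setminus\{i\}$ is covered by $S(I')\setminus\{j\}$ and $S(I''j)\setminus\{i\}$. Separating the indices in $S(I)\cup\{i\}$ from the others in the sums, we get
\begin{gather}
\om_j(I')\,\om_i(I''j)\le\om_i(Ij),\qquad \sum_j\om_i(Ij)\le7\om_i(I),\label{eq:count}\\
\sum_j\bom(I'j)\,\bom(I''j)\le\sum_j\bom(Ij)\le7\bom(I).\label{eq:count2}
\end{gather}
For a scalar $\phi$ and a vector $V$, define
\[
[\phi]^t_{i,n}=\sup_{s\ge t}\ \sup_{1\le|I|\le n}\frac{|\partial^I\phi(s)|_\infty}{\om_i(I)},\qquad [V]^t_n=\max_i\,[V^i]^t_{i,n}.
\]
The superscript is dropped when $t=0$. By (A1) and the chain rule, $[\bF]_5+[\bG]_5\le C$.

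Finally, $\partial_iF^i=\partial_xF(x^i,m_x)+N^{-1}\partial_\mu F(x^i,m_x,x^i)$ with $x=z(t)$. The Jacobian matrix of the second term has entries $O(\om_i(j)/N)$. To the first term we apply (A2), with random variables defined on $\{1,\dots,N\}$. This gives
\begin{equation}\label{eq:hess}
\sum_{i,j}\partial_j\partial_iF^i\,\xi_i\xi_j\ge-\Big(\kappa_F+\frac CN\Big)\sum_i\xi_i^2,\qquad\xi\in\R^N,
\end{equation}
and likewise for $G$.

\section{Construction of a Nash equilibrium}\label{sec:nash}

We solve \eqref{eq:nash} by policy iteration, switching the costs on slowly. Given $\bar V\in\cS_\infty$ and $\eta\in[0,1]$, let $V=\Psi_\eta(\bar V)\in\cS_\infty$ solve the linear equations
\begin{equation}\label{eq:Psi}
(\partial_t+\cL^b)V^i+\tfrac12(b^i)^2+\eta F^i=0,\qquad V^i(T)=\eta G^i,\qquad b^j=-D_j\bar V^j .
\end{equation}
Two estimates are needed. The first bounds three derivatives in terms of the data alone, given any bound on five derivatives. The second recovers the five derivatives.

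\subsection{Derivatives of low order}

\begin{prop}\label{prop:low}
There is $L\ge1$, depending only on the data, with the following property. For each $M\ge1$ there is $N_1(M)$ such that, if $N\ge N_1(M)$, $V=\Psi_\eta(\bar V)$ and
\[
|\partial^I\bar V|\le M\bom(I)\quad(1\le|I|\le5),\qquad |\partial^I(V-\bar V)|\le N^{-1}\bom(I)\quad(1\le|I|\le4),
\]
then $[V]_3\le L$.
\end{prop}

\begin{proof}
Constants $C_M$ may depend on $M$. We take $N$ so large that $C_M/N\le1$ for each of them.

\emph{Step 1: the equation for a player's own derivative.} If $(\partial_t+\cL^b)\phi+f=0$, then $\partial^I\phi$ solves the same equation with source
\begin{equation}\label{eq:leibniz}
\partial^If+\sum_{I'\ne\emptyset}\sum_j\partial^{I'}b^j\,D_j\partial^{I''}\phi ,
\end{equation}
where the first sum runs over the splittings of $I$. By \eqref{eq:max} and \eqref{eq:count}, for $n\le4$,
\begin{equation}\label{eq:transport}
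[\phi]^t_{i,n}\le[\phi]^T_{i,n}+T[f]_{i,n}+C\int_t^T\sum_{q=1}^n[b]^s_q\,[\phi]^s_{i,n+1-q}\,ds .
\end{equation}
The first hypothesis gives $|b|+[b]_4\le C_M$. Hence $[V]_4\le C_M$, by \eqref{eq:transport} and Gronwall's lemma.

Put $p^i_h=\partial_{i,h}V^i$ and $c^{ij}=D_jV^i+\delta_{ij}b^i$. Differentiating \eqref{eq:Psi} yields
\begin{equation}\label{eq:p}
(\partial_t+\cL^b)p^i_h+\eta\,\partial_{i,h}F^i+R^i_h=0,\qquad R^i_h=\sum_j(\partial_{i,h}b^j)\,c^{ij}.
\end{equation}
We claim that
\begin{equation}\label{eq:R}
|\partial^Ic^{ii}|\le\frac\Theta N\om_i(I),\qquad|\partial^IR^i_h|\le\frac{C_M}N\om_i(I),\qquad0\le|I|\le3 .
\end{equation}
The first bound follows from the second hypothesis, since $c^{ii}=D_i(V^i-\bar V^i)$. It takes care of the term $j=i$ in $R^i_h$. For $j\ne i$, a term of the Leibniz expansion is at most $C_M\om_j(I'i)\om_i(I''j)\le C_MN^{-1}\om_i(Ij)$, because the index $i$ is counted in the first weight. Summing over $j$ proves \eqref{eq:R}. In particular, \eqref{eq:max} gives $|p^i_h|\le C$, and so $|b|\le C$.

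\emph{Step 2: the first derivatives of $p^i_h$.} Let $Z$ be the flow of $b$ from $(t,z)$, and put $\alpha_s=b(s,Z_s)$ and $X_s=Z_s(s)$. A dot denotes the derivative with respect to $z^l$ in a direction $h$. Since $\sum_j\om_i(j)\om_j(l)\le3\om_i(l)$, Gronwall's lemma gives $|\dot Z^j_s|\le C_M\om_j(l)$.

Let $\nu$ be Lebesgue measure on $[t,T]$ plus $\delta_T$. Put $H^{ij}_u=\partial_j\partial_iF^i(u,Z_u)$ for $u<T$, and $H^{ij}_T=\partial_j\partial_iG^i(Z_T)$. Thus $|H^{ij}|\le C\om_i(j)$. For $g\in\B$, It\^o's formula and \eqref{eq:p} express $p^i_g(s,Z_s)$ as a conditional expectation $\E_s$ given the past at time $s$. We differentiate this identity and use \eqref{eq:R}:
\begin{equation}\label{eq:rep}
\Big|\nabla p^i_g(s,Z_s)[\dot Z_s]-\eta\,\E_s\int_{[s,T]}g(u)\sum_jH^{ij}_u\dot X^j_u\,\nu(du)\Big|\le\frac{C_M}N|g|\,\om_i(l).
\end{equation}

Define $(\cK a)_u=\int_t^uK(u-s)a_s\,ds$, as an operator from progressive processes in $L^2(ds\otimes\mathbb P)$ to $L^2(\nu\otimes\mathbb P)$. Its adjoint is $(\cK^*Y)_s=\E_s\int k_s(u)Y_u\,\nu(du)$. We have
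\[
\dot X^j=\delta_{jl}h+\cK\dot\alpha^j,\qquad \alpha^i_s=(c^{ii}-p^i_{k_s})(s,Z_s).
\]
Therefore \eqref{eq:rep} with $g=k_s$, together with \eqref{eq:R}, gives
\[
\Big\|\sum_j\cM^{ij}\dot\alpha^j\Big\|_{L^2}\le C\om_i(l),\qquad\cM^{ij}=\delta_{ij}+\eta\,\cK^*H^{ij}\cK .
\]
By \eqref{eq:hess}, (A2), and the inequalities of Young and Cauchy--Schwarz, the operator matrix $\cM$ is coercive for large $N$, with a constant depending only on the data. So are its principal submatrices. Its off-diagonal entries have norm at most $C/N$.

We use coercivity three times. The whole matrix gives $\|\dot\alpha^l\|_{L^2}\le C$. The matrix without row and column $l$ then gives $\sum_{j\ne l}\|\dot\alpha^j\|_{L^2}^2\le C/N$, whence $\sum_j\|\dot\alpha^j\|_{L^2}\le C$. The single entry $\cM^{ii}$ finally gives $\|\dot\alpha^i\|_{L^2}\le C/N$ for $i\ne l$. Thus $\|\dot X^j\|_{L^2}\le C\om_j(l)$ for all $j$, and \eqref{eq:rep} at $s=t$ shows that $[p^i_g]_{i,1}\le C|g|$.

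\emph{Step 3: conclusion.} Let $y_n(t)=\sup_{i,h}[p^i_h]^t_{i,n}$. By \eqref{eq:R}, $[b]^t_n\le\Theta(1+y_n(t))$ for $n\le3$. Applying \eqref{eq:transport} to \eqref{eq:p}, we find
\[
y_n(t)\le C+C\int_t^T\sum_{q=1}^n(1+y_q(s))\,y_{n+1-q}(s)\,ds,\qquad n=2,3 .
\]
Each of these inequalities is linear in $y_n$, and $y_1\le C$ by Step 2. Hence $y_2\le C$, then $y_3\le C$, and so $|b|+[b]_3\le C$. A last application of \eqref{eq:transport}, to \eqref{eq:Psi}, gives $[V]_3\le C$.
\end{proof}

\subsection{A linear estimate}

A \emph{mark} is a triple $a=(j,s,u)\in\{1,\dots,N\}\times\R\times[0,\tau]$. It stands for a loan taken by bank $j$ at time $s$ and due at time $s+u$. For $t\in[0,T]$, let $\Lambda_t$ be the set of marks with $s\le t<s+u$. For such a mark put $\partial_a=\partial_{j,e_{s+u}}$. Given $\lambda\ge1$, define a measure on marks by
\[
\pi(\{j\}\times ds\times du)=\frac1N\,\rho(s)\,ds\,\frac{|\theta|(du)}\Theta,\qquad\rho(s)=\lambda e^{\lambda s}.
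\]
Then $\pi(\Lambda_t)\le e^{\lambda t}=\rho(t)/\lambda$. For a bounded $\phi\in\cS_\infty$ with values in $\R$ or $\R^N$, set
\[
\|\phi\|_t=\sum_{q\ge0}\frac1{q!}\int_{\Lambda_t^q}|\partial_{a_1}\cdots\partial_{a_q}\phi(t)|_\infty\,\pi(da_1)\cdots\pi(da_q)\in[0,\infty].
\]
Leibniz's rule and the inequality $1/q!\le1/(q-1)!$ give
\begin{equation}\label{eq:alg}
\|\phi\psi\|_t\le\|\phi\|_t\|\psi\|_t,\qquad\|\phi\|_t-|\phi(t)|_\infty\le\int_{\Lambda_t}\|\partial_a\phi\|_t\,\pi(da).
\end{equation}
The direction of a mark in $\Lambda_t$ vanishes at the point $t$. Therefore, for $|I|\ge1$,
\begin{equation}\label{eq:data}
\|\partial^I\bF\|_t=|\partial^I\bF(t)|_\infty,\qquad\|\phi\|_T=|\phi(T)|_\infty .
\end{equation}
This is the reason why the costs need not be analytic. Given also $\beta\ge1$, put
\[
\cN_t(\phi)=\sup_{s\in[t,T]}e^{\beta s}\|\phi\|_s+\int_t^Te^{\beta s}\rho(s)\,\frac1N\sum_j\|D_j\phi\|_s\,ds .
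\]

\begin{prop}\label{prop:linear}
Let $\ell>0$ and $\lambda\ge\max(1,16\ell\Theta)$. There is $\beta\ge1$, depending only on $\ell,\lambda,\sigma,\Theta,T$, with the following property. Let $b,f,\phi\in\cS_\infty$ be bounded, with $(\partial_t+\cL^b)\phi+f=0$ and
\[
\|\partial_{l,h}b^j\|_s\le\ell\,\om_j(l)\qquad\text{for all }j,l,h,s.
\]
Then, with $C_\theta=2+4\Theta$,
\begin{equation}\label{eq:linear}
\cN_t(\phi)\le C_\theta\Big(e^{\beta T}|\phi(T)|_\infty+\int_t^Te^{\beta s}\|f\|_s\,ds\Big).
\end{equation}
The estimate also holds when the series are truncated at $q\le q_0$ in $\|\phi\|_s$ and $\|f\|_s$, and at $q\le q_0-1$ in $\|D_j\phi\|_s$.
\end{prop}

The constant $C_\theta$ does not depend on $\lambda$, while the derivatives $D_j\phi$ enter $\cN_t$ with the weight $\rho\ge\lambda$. This is what will absorb the lost derivative.

\begin{proof}
Fix $t<T$ and write $\langle g\rangle=\int_t^Te^{\beta s}g(s)\,ds$. Let $\Pi=\sum_q\pi^{\otimes q}/q!$, a measure on lists $\ba=(a_1,\dots,a_q)$ of marks. Denote by $s_*$ the latest starting date and by $r_*$ the earliest due date in $\ba$, with $s_*=-\infty$ and $r_*=\infty$ if $q=0$. All the marks of $\ba$ lie in $\Lambda_s$ exactly when $s_*\le s<r_*$. Put $t_1=t\vee s_*$ and $t_2=T\wedge r_*$. Only lists with $t_1<t_2$ are considered. The function $\psi=\partial_{a_1}\cdots\partial_{a_q}\phi$ solves $(\partial_t+\cL^b)\psi+f_\ba=0$, with $f_\ba$ given by \eqref{eq:leibniz}. Define
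\begin{gather*}
A(s)=\|\phi\|_s,\qquad A_0(s)=\frac1N\sum_j\|\partial_j\phi\|_s,\qquad A_D(s)=\frac1N\sum_j\|D_j\phi\|_s,\\
A_+(s)=\frac1N\sum_j\int_{(0,\tau]}\|\partial_{j,e_{s+u}}\phi\|_s\frac{|\theta|(du)}\Theta,\qquad
B(s)=\int_{\{s_*\le s<r_*\}}|f_\ba(s)|_\infty\,\Pi(d\ba).
\end{gather*}
We truncate at $q\le q_0$ in $A$, $B$ and $\|f\|_s$, and at $q\le q_0-1$ in $A_0,A_D,A_+$. All quantities are then finite. The full estimate follows by monotone convergence.

Since $\phi(s,\cdot)$ depends only on $z|_{[s,T]}$, we have $\partial_{j,e_s}\phi(s)=\partial_j\phi(s)$. Hence $A_D\le\Theta(A_0+A_+)$. By \eqref{eq:alg} and $\sum_l\om_j(l)\le2$,
\[
\|b^j\|_s-|b^j(s)|_\infty\le\frac{2\ell}N\,\pi(\Lambda_s).
\]
In the commutator terms of \eqref{eq:leibniz} at least one derivative falls on $b$. So
\begin{equation}\label{eq:B}
B(s)\le\|f\|_s+\frac{2\ell}\lambda\,\rho(s)A_D(s).
\end{equation}
We shall bound everything in terms of
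\[
\Sigma=e^{\beta T}|\phi(T)|_\infty+\langle\rho A_0\rangle+\langle B\rangle .
\]

\emph{Step 1: starting dates and due dates.} By \eqref{eq:max} on $[s,t_2]$ and Fubini's theorem,
\begin{equation}\label{eq:life}
e^{\beta t_1}|\psi(t_1)|_\infty+\beta\int_{t_1}^{t_2}e^{\beta s}|\psi(s)|_\infty ds\le e^{\beta t_2}|\psi(t_2)|_\infty+\int_{t_1}^{t_2}e^{\beta s}|f_\ba(s)|_\infty ds .
\end{equation}
We integrate with respect to $\Pi$. The two time integrals give $\beta\langle A\rangle$ and $\langle B\rangle$. Ties between the dates of different marks are $\Pi$-negligible.

In the first term on the left, the lists with $s_*\le t$ contribute $e^{\beta t}A(t)$. If $s_*=s\in(t,T)$, one of the $q$ marks has the form $(j,s,u)$ with $u>0$, and the others range over $\Lambda_s$. As $q/q!=1/(q-1)!$, these lists contribute $\langle\rho A_+\rangle$.

In the first term on the right, the lists with $r_*>T$ contribute $e^{\beta T}|\phi(T)|_\infty$, by \eqref{eq:data}. If $r_*=r\in(t,T)$, one mark has the form $(j,r-u,u)$ and the others lie in $\Lambda_r$. At time $r$ this mark acts as $\partial_j$, and its density is $\rho(r-u)\le\rho(r)$. These lists contribute at most $\langle\rho A_0\rangle$.

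Thus the integral of the right side of \eqref{eq:life} is at most $\Sigma$, and
\begin{equation}\label{eq:step1}
e^{\beta t}A(t)+\beta\langle A\rangle+\langle\rho A_+\rangle\le\Sigma,\qquad\langle\rho A_D\rangle\le2\Theta\Sigma .
\end{equation}

\emph{Step 2: smoothing along the noise.} We claim that, for $s<s'\le T$,
\begin{equation}\label{eq:smooth}
|\partial_j\psi(s)|_\infty\le\frac{|\psi(s')|_\infty}{\sigma\sqrt{s'-s}}+\int_s^{s'}\Big(\frac{|f_\ba(v)|_\infty}{\sigma\sqrt{v-s}}+\ell\sum_l\om_l(j)|D_l\psi(v)|_\infty\Big)dv .
\end{equation}
Let $Z$ be the flow of $b$ from $(s,z)$. For $\varepsilon>0$, let $Y_v=\varepsilon-2\sigma(W^j_v-W^j_s)$, stopped when it reaches $0$. Then
\[
\E Y_v=\varepsilon,\qquad\mathbb P(Y_v>0)\le\frac{\varepsilon}{\sigma\sqrt{2\pi(v-s)}}.
\]
Let $Z'$ be $Z$ with $Y\one$ added to its $j$th component. It solves \eqref{eq:Z} with the same controls $b(v,Z_v)$, and with $W^j$ reflected until $Y$ reaches $0$. By It\^o's formula,
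\begin{multline*}
\psi(s,Z'_s)-\psi(s,z)=\E\big[\psi(s',Z'_{s'})-\psi(s',Z_{s'})\big]+\E\int_s^{s'}\big(f_\ba(v,Z'_v)-f_\ba(v,Z_v)\big)dv\\
+\E\int_s^{s'}\sum_l\big(b^l(v,Z'_v)-b^l(v,Z_v)\big)D_l\psi(v,Z'_v)\,dv .
\end{multline*}
The first two differences vanish when $Y=0$. The third satisfies $|b^l(v,Z'_v)-b^l(v,Z_v)|\le\ell\,\om_l(j)Y_v$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{eq:smooth}, since $2\le\sqrt{2\pi}$.

For $s\in[t_1,t_2)$ take $s'=(s+1/\beta)\wedge t_2$. Multiply \eqref{eq:smooth} by $e^{\beta s}$, average over $j$, and integrate in $s$. The right side is then at most
\begin{multline*}
\frac{\sqrt\beta}\sigma\int_{t_1}^{t_2}e^{\beta v}|\psi(v)|_\infty dv+\frac2{\sigma\sqrt\beta}\Big(e^{\beta t_2}|\psi(t_2)|_\infty+\int_{t_1}^{t_2}e^{\beta v}|f_\ba(v)|_\infty dv\Big)\\
+\frac{2\ell}\beta\int_{t_1}^{t_2}e^{\beta v}\frac1N\sum_l|D_l\psi(v)|_\infty dv .
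\end{multline*}
The expression in parentheses is the right side of \eqref{eq:life}. Integrating over the lists with $q\le q_0-1$ and using Step 1, we obtain
\[
\langle A_0\rangle\le\frac{\sqrt\beta}\sigma\langle A\rangle+\frac{2\Sigma}{\sigma\sqrt\beta}+\frac{2\ell}\beta\langle A_D\rangle\le\Big(\frac3{\sigma\sqrt\beta}+\frac{4\ell\Theta}\beta\Big)\Sigma .
\]

\emph{Step 3: absorption.} Choose $\beta$ so that the last factor in parentheses is at most $1/(4\rho(T))$. Then $\langle\rho A_0\rangle\le\Sigma/4$. By \eqref{eq:B}, \eqref{eq:step1} and $\lambda\ge16\ell\Theta$, we also have $\langle B\rangle\le\langle\|f\|\rangle+\Sigma/4$. Hence
\[
\Sigma\le2\big(e^{\beta T}|\phi(T)|_\infty+\langle\|f\|\rangle\big).
\]
The right side is nonincreasing in $t$, so \eqref{eq:step1} gives \eqref{eq:linear}.
\end{proof}

\subsection{Solution of the Nash system}

\begin{Theorem}\label{thm:nash}
Assume {\rm(A1)} and {\rm(A2)}. There are $L$ and $N_0$, depending only on the data, such that for $N\ge N_0$ the system \eqref{eq:nash} has a classical solution $V^N$ with $[V^N]_3\le L$, which is equivariant under permutations of the players. From every $(t,z)$, the feedbacks $b^{N,i}=-D_iV^{N,i}$ form a closed-loop Nash equilibrium with values $V^{N,i}(t,z)$.
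\end{Theorem}

\begin{proof}
Take $L$ from Proposition \ref{prop:low}. Put $\ell=2\Theta L$ and $\lambda=\max(1,16\ell\Theta,36\Theta LC_\theta)$, and take $\beta$ from Proposition \ref{prop:linear}. These constants depend only on the data. For a vector $\phi\in\cS_\infty$, let
\[
\cN^n_t(\phi)=\sup_{1\le|I|\le n}\cN_t(\partial^I\phi)/\bom(I).
\]
For a step $\varepsilon>0$, put $\eta_n=\min(1,n\varepsilon)$, $V_{-1}=0$, $V_n=\Psi_{\eta_n}(V_{n-1})$ and $w_n=V_n-V_{n-1}$. We prove by induction that
\begin{equation}\label{eq:ind}
[V_n]_3\le L,\qquad\cN^5_t(V_n)\le\gamma e^{\gamma(T-t)},\qquad\cN^4_t(w_n)\le N^{-1}e^{-\gamma't}.
\end{equation}
Here $\gamma\ge1$ is chosen in Step 3 and depends only on the data. We then put $M=\gamma e^{\gamma T}$ and $N_0=\max(N_1(M),7Me^{\lambda T})$. Last, $\gamma'$ and $\varepsilon$ are chosen in Step 2. Since $V_0=0$, \eqref{eq:ind} holds for $n=0$. Assume it for some $n$, and let $b^j=-D_jV^j_n$.

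\emph{Step 1: the coefficients.} By \eqref{eq:alg}, \eqref{eq:ind} and \eqref{eq:count2}, for $1\le|I|\le3$,
\begin{equation}\label{eq:lowcloud}
\|\partial^IV_n\|_t\le L\bom(I)+e^{\lambda T}\frac MN\sum_l\bom(Il)\le2L\bom(I).
\end{equation}
So $b$ satisfies the hypothesis of Proposition \ref{prop:linear}. Let $P_j$ be the projection of $\R^N$ on its $j$th axis, and let $g_j=(1-P_j)D_jV_n$. Then $|g_j|\le\Theta L/N$. By \eqref{eq:alg} and \eqref{eq:lowcloud}, $\|g_j\|_t\le\Theta L(1+4\pi(\Lambda_t))/N$. Hence every $w$ with $\cN^4_0(w)\le1/N$ satisfies
\[
\|g_j\|_t+\|D_jw\|_t\le\frac{9\Theta L}{\lambda}\,\frac{\rho(t)}N\le\frac1{4C_\theta}\,\frac{\rho(t)}N .
\]
For such a $w$ and any bounded $\phi\in\cS_\infty$, it follows that
\begin{equation}\label{eq:critical}
C_\theta\int_t^Te^{\beta s}\sum_j\|D_j\phi\|_s\big(\|g_j\|_s+\|D_jw\|_s\big)ds\le\tfrac14\,\cN_t(\phi).
\end{equation}

\emph{Step 2: the increment.} Subtracting two instances of \eqref{eq:Psi} gives
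\begin{equation}\label{eq:w}
(\partial_t+\cL^b)w_{n+1}=\sum_jD_jw^j_n\,\big(g_j+\tfrac12P_jD_jw_n\big)-(\eta_{n+1}-\eta_n)\bF ,
\end{equation}
with terminal value $(\eta_{n+1}-\eta_n)\bG$. We apply $\partial^I$ with $1\le|I|\le4$, and then Proposition \ref{prop:linear}. The terms are of three kinds.
\begin{itemize}
\item The terms in $\bF$ and $\bG$ contribute at most $C\varepsilon\bom(I)$, by \eqref{eq:data}.
\item The term $\sum_jD_j\partial^Iw^j_n\,(g_j+P_jD_jw_n)$ contributes at most $\frac14\cN_t(\partial^Iw_n)$, by \eqref{eq:critical}.
\item The norm of any other term, including the commutators in \eqref{eq:leibniz}, is at most $\sum_j\|D_j\partial^{I'}\phi\|_s\|D_j\partial^{I''}\chi\|_s$. Here $\phi\in\{w_n,w_{n+1}\}$ and $|I'|\le3$, and either $\chi=V_n$ and $|I''|\le4$, or $\chi=w_n$ and $|I''|\le3$. By \eqref{eq:count2}, this is at most $CMe^{-\beta s}\cN^4_s(\phi)\bom(I)$.
\end{itemize}
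Thus, with $C_1\ge1$ depending only on the data,
\begin{equation}\label{eq:contr}
\cN^4_t(w_{n+1})\le C_1\varepsilon+\tfrac14\cN^4_t(w_n)+C_1M\int_t^T\big(\cN^4_s(w_n)+\cN^4_s(w_{n+1})\big)ds .
\end{equation}
The same inequality holds with the norms of $w_{n+1}$ truncated as in Proposition \ref{prop:linear}, and the truncated norms are finite. We may therefore absorb them and then let $q_0\to\infty$.

Put $\gamma'=4C_1M$ and $d_n=\sup_te^{\gamma't}\cN^4_t(w_n)$. Then \eqref{eq:contr} gives
\begin{equation}\label{eq:dn}
\tfrac34\,d_{n+1}\le C_1\varepsilon e^{\gamma'T}+\tfrac12\,d_n .
\end{equation}
With $\varepsilon=e^{-\gamma'T}/(4C_1N)$ we get $d_{n+1}\le1/N$. This is the third bound in \eqref{eq:ind} for $n+1$. By \eqref{eq:lowcloud}, it also gives $\|\partial^IV_{n+1}\|_t\le3L\bom(I)$ for $1\le|I|\le3$.

\emph{Step 3: five derivatives.} Apply $\partial^I$, with $1\le|I|\le5$, to the equation \eqref{eq:Psi} for $V_{n+1}$. The terms in which all the derivatives fall on one factor $b^j$ add up to
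\[
-\sum_jD_j\partial^IV^j_n\,\big(g_j+D_jw_{n+1}\big).
\]
By \eqref{eq:critical} they contribute at most $\frac14\cN_t(\partial^IV_n)$. The terms in $\bF$ and $\bG$ contribute at most $C\bom(I)$. The norm of any other term is at most $\sum_j\|D_j\partial^{I'}\phi\|_s\|D_j\partial^{I''}\chi\|_s$, where $\phi,\chi\in\{V_n,V_{n+1}\}$ and both $I'$ and $I''$ are nonempty. One of these words, say $I''$, has length at most two. Its factor is at most $3\Theta L\bom(I''j)$, and the other factor is a derivative of order at most five. Hence
\[
\cN^5_t(V_{n+1})\le C_2+\tfrac14\cN^5_t(V_n)+C_2\int_t^T\big(\cN^5_s(V_n)+\cN^5_s(V_{n+1})\big)ds ,
\]
where $C_2\ge1$ depends only on the data, and in particular not on $M$.

Choose $\gamma=4C_2$. After truncation as before, $d=\sup_te^{-\gamma(T-t)}\cN^5_t(V_{n+1})$ satisfies $d\le\frac\gamma4+\frac\gamma4+\frac14(\gamma+d)$. So $d\le\gamma$, which is the second bound in \eqref{eq:ind}. Proposition \ref{prop:low} with $\bar V=V_n$ gives the first bound, and the induction is complete.

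\emph{Step 4: the limit.} Once $\eta_n=1$, the term in $\varepsilon$ is absent from \eqref{eq:dn}, so $d_{n+1}\le\frac23d_n$. Moreover $|w_{n+1}|\le Cd_n$, by \eqref{eq:w} and \eqref{eq:max}. Hence $V_n$ converges uniformly, together with its derivatives up to order four. The limit $V^N$ lies in $\cS_4$, solves \eqref{eq:nash}, and satisfies $[V^N]_3\le L$. It is equivariant because each $V_n$ is.

Finally, let bank $i$ use any control $\alpha$ while the others keep their feedbacks. By Lemma \ref{lem:ito}, its cost from $(t,z)$ is $V^{N,i}(t,z)+\frac12\E\int_t^T(\alpha_s-b^{N,i}(s,Z_s))^2ds$. This proves the last assertion.
\end{proof}

\section{The master equation}\label{sec:master}

\subsection{Derivatives}

We equip $\cP_1(\cC)$ with the Monge--Kantorovich distance $\mathbf d_1$. A bounded linear form on $\cC$ is a signed measure, so it can be evaluated at $k_t$.

\begin{Definition}\label{def:reg}
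A function $U$ on $[0,T]\times\cC\times\cP_1(\cC)$ is \emph{regular} if there are linear forms $U_y$, $U_\mu(v)$ and bilinear forms $U_{yy}$, $U_{y\mu}(v)$, $U_{v\mu}(v)$, $U_{\mu\mu}(v,v')$ on $\cC$, depending on $(t,y,\mu)$ and on $v,v'\in\cC$, with the following properties. They are bounded and Lipschitz in $(y,\mu,v,v')$, uniformly in $t$. Moreover, if $h\in\cC$, $Y$ has law $\mu$, $H$ is a bounded $\cC$-valued random variable, and $(Y',H')$ is an independent copy of $(Y,H)$, then
\begin{multline}\label{eq:taylor}
U(t,y+h,\mathrm{Law}(Y+H))=U(t,y,\mu)+U_y[h]+\E U_\mu(Y)[H]+\tfrac12U_{yy}[h,h]+\E U_{y\mu}(Y)[h,H]\\
+\tfrac12\E U_{v\mu}(Y)[H,H]+\tfrac12\E U_{\mu\mu}(Y,Y')[H,H']+O\big((|h|+\|H\|_{L^\infty})^3\big),
\end{multline}
with a uniform constant in the remainder.
\end{Definition}

Thus $U_\mu$ is the Lions derivative. For a regular $U$, with all bilinear forms evaluated at $(\one,\one)$, put
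\begin{multline*}
\cE U=\frac{\sigma^2+\sigma_0^2}2\Big(U_{yy}+\int U_{v\mu}\,d\mu\Big)+\sigma_0^2\int U_{y\mu}\,d\mu+\frac{\sigma_0^2}2\iint U_{\mu\mu}\,d\mu\,d\mu\\
-\tfrac12\big(U_y[k_t]\big)^2-\int U_y(t,v,\mu)[k_t]\;U_\mu(t,y,\mu,v)[k_t]\,\mu(dv).
\end{multline*}
Let $\mu_t$ be the image of $\mu$ under $v\mapsto v(t)$. The master equation is
\begin{equation}\label{eq:master}
\partial_tU+\cE U+F(y(t),\mu_t)=0,\qquad U(T,y,\mu)=G(y(T),\mu_T).
\end{equation}
It is the counterpart, for our costs and coordinates, of the equation derived in \cite{FZ}. A \emph{classical solution} is a regular solution.

To a regular $U$ we associate, on $[0,T]\times\cC^N$, the functions
\[
u^i(t,z)=U(t,z^i,m_z),\qquad b^i_U(t,z)=-U_y(t,z^i,m_z)[k_t].
\]
In \eqref{eq:taylor} take $h=h^i$ and $(Y,H)=(z^J,h^J)$, with $J$ uniform on $\{1,\dots,N\}$. This gives a second order expansion of $u^i$ on $\cC^N$, with a cubic remainder that is uniform in $N$. In particular,
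\begin{align*}
\partial_{j,h}u^i&=\delta_{ij}U_y[h]+N^{-1}U_\mu(z^j)[h],\\
\partial_j^2u^i&=\delta_{ij}\big(U_{yy}+2N^{-1}U_{y\mu}(z^i)\big)+N^{-1}U_{v\mu}(z^j)+N^{-2}U_{\mu\mu}(z^j,z^j).
\end{align*}
The operator $(\sum_j\partial_j)^2$ reproduces exactly the terms in $\sigma_0$ of $\cE U$. It follows that, uniformly,
\begin{equation}\label{eq:proj}
D_iu^i=-b^i_U+O(1/N),\qquad\cL^{b_U}u^i+\tfrac12(b^i_U)^2=\cE U(t,z^i,m_z)+O(1/N).
\end{equation}

\subsection{Comparison of games of different sizes}

\begin{Lemma}\label{lem:stab}
Let $N\ge N_0$. Suppose that $\tilde V\in\cS_4$ solves \eqref{eq:nash} with $F^i$ replaced by $F^i+r^i$, where $r\in\cS_2$, and that
\[
[\tilde V]_2\le L',\qquad|r^i|+|\partial_{i,h}r^i|\le L'/N .
\]
Then $|\tilde V^i-V^{N,i}|+|\partial_{i,h}(\tilde V^i-V^{N,i})|\le C'/N$, where $C'$ depends only on $L'$ and the data.
\end{Lemma}

\begin{proof}
Write $V=V^N$. Define $b,p$ from $V$ and $\tilde b,\tilde p$ from $\tilde V$ as before. The computation \eqref{eq:p} applies to both functions, now with $c^{ii}=0$. Each term of $R^i_h$ with $j\ne i$ is $O(N^{-2})$. Hence
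\begin{equation}\label{eq:pN}
(\partial_t+\cL^b)p^i_h+\partial_{i,h}F^i=O(1/N),
\end{equation}
and the same holds for $\tilde b,\tilde p$. Subtracting,
\[
(\partial_t+\cL^{\tilde b})(\tilde p^i_h-p^i_h)=\sum_j(b^j-\tilde b^j)D_jp^i_h+O(1/N).
\]
We have $\sum_j|D_jp^i_h|\le2\Theta L$ and $|b^j-\tilde b^j|\le\Theta\sup_h|p^j_h-\tilde p^j_h|$. By \eqref{eq:max} and Gronwall's lemma, $\tilde p-p$ and $\tilde b-b$ are $O(1/N)$. It remains to apply \eqref{eq:max} to
\begin{equation}\label{eq:Vdiff}
(\partial_t+\cL^{\tilde b})(\tilde V^i-V^i)=\sum_j(b^j-\tilde b^j)D_jV^i+\tfrac12\big((b^i)^2-(\tilde b^i)^2\big)-r^i,
\end{equation}
whose right side is $O(1/N)$.
\end{proof}

Label the players of the $nN$-player game by pairs $(j,a)$ with $j\le N$ and $a\le n$. For $z\in\B^N$, let $z^{(n)}$ be the configuration in which every player $(j,a)$ has state $z^j$.

\begin{prop}\label{prop:rep}
Let $N\ge N_0$, $n\ge1$, and $\tilde V^i(t,z)=V^{nN,(i,1)}(t,z^{(n)})$. Then
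\[
|\tilde V^i-V^{N,i}|+|\partial_{i,h}(\tilde V^i-V^{N,i})|\le C/N .
\]
\end{prop}

\begin{proof}
Write $\hat V=V^{nN}$. A derivative of $\tilde V^i$ in $z^j$ is the sum of the derivatives of $\hat V^{(i,1)}$ over the $n$ copies of $j$. In the weights, such a sum costs a bounded factor if $j=i$ or if $j$ has already occurred, and a factor $n/(nN)$ otherwise. So $[\tilde V]_3\le C$.

By equivariance, all the copies of $j$ use the same control $\hat b^j$ at $z^{(n)}$. Hence $\tilde V$ solves \eqref{eq:nash} with the additional cost
\[
r^i=-\frac{\sigma^2}2\sum_j\sum_{a\ne a'}\partial_{(j,a)}\partial_{(j,a')}\hat V^{(i,1)}+\sum_j(\hat b^j-\tilde b^j)D_j\tilde V^i+\tfrac12\big((\hat b^i)^2-(\tilde b^i)^2\big),
\]
where $\hat b^j-\tilde b^j=\sum_{a\ne1}D_{(j,a)}\hat V^{(j,1)}=O(1/N)$. The double sum has at most $2n$ terms involving the player $(i,1)$, each bounded by $L/(nN)$. It has at most $Nn^2$ other terms, each bounded by $L/(nN)^2$. Thus $|r^i|\le C/N$. By $[\hat V]_3\le L$ and the second inequality in \eqref{eq:count}, one more derivative summed over the copies of $i$ changes these bounds by a constant factor. So $|\partial_{i,h}r^i|\le C/N$, and Lemma \ref{lem:stab} applies.
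\end{proof}

\subsection{Solution of the master equation}

\begin{Theorem}\label{thm:master}
Assume {\rm(A1)} and {\rm(A2)}. Then \eqref{eq:master} has a classical solution $U$ such that, for $N\ge N_0$, on $[0,T]\times\cC^N$,
\begin{equation}\label{eq:rate}
|u^i-V^{N,i}|+|\partial_{i,h}(u^i-V^{N,i})|\le C/N .
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Step 1: definition of $U$.} For $z\in\cC^N$, put
\[
U(t,z^i,m_z)=\lim_{n\to\infty}V^{nN,(i,1)}(t,z^{(n)}).
\]
The sequence is Cauchy, since Proposition \ref{prop:rep} compares its terms of ranks $n$ and $n'$ with the term of rank $nn'$. By equivariance, the limit depends only on $(t,z^i,m_z)$. The pairs $(z^i,m_z)$ are dense in $\cC\times\cP_1(\cC)$. We also have
\[
|V^{N,1}(t,z)-V^{N,1}(t,z')|\le L|z^1-z'^1|+\frac LN\sum_{j\ge2}|z^j-z'^j| .
\]
Matching the players $j\ge2$ optimally and passing to the limit shows that $U(t,\cdot)$ is $L$-Lipschitz for $|y-y'|+\mathbf d_1(\mu,\mu')$. We extend it by continuity. By Proposition \ref{prop:rep}, $u^i-V^{N,i}$ is bounded by $C/N$ and is $C/N$-Lipschitz in $z^i$. This is \eqref{eq:rate}, once $U$ is known to be regular.

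\emph{Step 2: regularity.} Fix $t$, and let $\nabla_j$ be the differential in $z^j\in\cC$. Consider the six forms
\[
\nabla_1V^{N,1},\quad N\nabla_2V^{N,1},\quad\nabla_1^2V^{N,1},\quad N\nabla_1\nabla_2V^{N,1},\quad N\nabla_2^2V^{N,1},\quad N^2\nabla_2\nabla_3V^{N,1}.
\]
By equivariance, each is a function of $z^1$, of the other variables in which it is differentiated, and of the empirical measure of the remaining players. Since $[V^N]_3\le L$, these functions are bounded and Lipschitz, uniformly in $N$. Their domains become dense in separable metric spaces as $N\to\infty$. A diagonal argument over countable dense sets of arguments and directions gives a subsequence along which they converge, for fixed directions, along every convergent sequence of arguments. The limits are bounded Lipschitz forms. We call them $U_y,U_\mu,U_{yy},U_{y\mu},U_{v\mu},U_{\mu\mu}$.

By \eqref{eq:count}, the second order Taylor formula for $V^{N,1}$ has a remainder of at most $C\max_j|h^j|^3$. Suppose that $(Y,H)$ takes finitely many values. Take $(z^1,h^1)=(y,h)$, and choose $(z^j,h^j)_{j\ge2}$ among these values, with empirical measures converging to the law of $(Y,H)$. Passing to the limit in Taylor's formula gives \eqref{eq:taylor}. The general case follows by approximating $(Y,H)$ in $L^1$ without increasing $\|H\|_{L^\infty}$.

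\emph{Step 3: the equation.} The functions $u^i$ and $V^{N,i}$ differ by $O(1/N)$ on $\cC^N$, and both have second order expansions with uniform cubic remainders. Take finite differences of step $N^{-1/3}$. They show that the first and second derivatives of $u^i-V^{N,i}$ along any unit vector of $\cC^N$ are $O(N^{-1/3})$. In particular, $\sum_j|D_j(u^i-V^{N,i})|=O(N^{-1/3})$.

The operator $\sum_j\partial_j^2$ is the average of the second derivatives along the vectors $(\pm\one,\dots,\pm\one)$. So $\cA(u^i-V^{N,i})=O(N^{-1/3})$ as well. With \eqref{eq:proj}, this gives
\[
\cL^{b^N}V^{N,i}+\tfrac12(b^{N,i})^2=\cE U(t,z^i,m_z)+O(N^{-1/3}),
\]
uniformly. Let $N\to\infty$ and $(z^1,m_z)\to(y,\mu)$ in the integrated form of \eqref{eq:nash}. Since $\cE U$ is Lipschitz in $(y,\mu)$, we obtain \eqref{eq:master}.
\end{proof}

\section{Convergence of the Nash system}\label{sec:conv}

It remains to see that the limit just constructed is the only solution of the master equation.

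\begin{prop}\label{prop:unique}
Let $U$ be any classical solution of \eqref{eq:master}. For $N\ge N_0$, we have $|u^i-V^{N,i}|\le C_UN^{-1/2}$ on $[0,T]\times\cC^N$, where $C_U$ depends only on $U$ and the data.
\end{prop}

\begin{proof}
In this proof the constants may depend on $U$. By \eqref{eq:proj} and \eqref{eq:master},
\begin{equation}\label{eq:almost}
(\partial_t+\cL^{b_U})u^i+\tfrac12(b_U^i)^2+F^i=O(1/N),\qquad D_iu^i=-b^i_U+O(1/N).
\end{equation}
It\^o's formula applies to $u^i$, see Appendix \ref{app}. Suppose that bank $i$ uses a control $\alpha$ with $|\alpha|\le\sup|b_U|$, and that the others use the feedback $b_U$. Its cost from $(t,z)$ is then
\[
u^i(t,z)+\tfrac12\E\int_t^T(\alpha_s-b^i_U(s,Z_s))^2ds+O(1/N).
\]

Let $Z$ be the flow of $b_U$ from $(t,z)$, and for $h\in\cC$ put
\[
\Gamma^i_h=\E\Big[\int_t^T\partial_{i,h}F^i(s,Z_s)\,ds+\partial_{i,h}G^i(Z_T)\Big].
\]
Replace $z^i$ by $z^i+\varepsilon h$, with $|\varepsilon|\le1$. Let bank $i$ keep the control process $b^i_U(s,Z_s)$, and let the others keep their feedbacks. Then $Z^i$ moves by $\varepsilon h$. By Gronwall's lemma, each other $Z^j$ moves by $O(1/N)$. Comparing the two costs of bank $i$, we find that $u^i$ increases by at most $\varepsilon\Gamma^i_h+C\varepsilon^2+C/N$. The choice $\varepsilon=\pm N^{-1/2}$ gives
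\[
\partial_{i,h}u^i(t,z)=\Gamma^i_h+O(N^{-1/2}).
\]

On the other hand, for $p^i_h=\partial_{i,h}V^{N,i}$, equation \eqref{eq:pN} and It\^o's formula along $Z$ give
\[
p^i_h(t,z)=\Gamma^i_h+\E\int_t^T\sum_j\big((b^{N,j}-b_U^j)D_jp^i_h\big)(s,Z_s)\,ds+O(1/N).
\]
The norm of a signed measure is its supremum over the unit ball of $\cC$. So $\delta(t)=\sup_{z\in\cC^N}|b^N-b_U|(t,z)$ satisfies $\delta(t)\le CN^{-1/2}+C\int_t^T\delta(s)\,ds$, and $\delta\le CN^{-1/2}$. By \eqref{eq:almost}, the identity \eqref{eq:Vdiff} holds with $\tilde V=u$, $\tilde b=b_U$ and $r=O(1/N)$. It\^o's formula along $Z$ now gives the claim.
\end{proof}

\begin{Theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. The master equation \eqref{eq:master} has a unique classical solution $U$. There are $C$ and $N_0$, depending only on the data, such that for $N\ge N_0$ the Nash equilibrium of Theorem \ref{thm:nash} satisfies
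\begin{equation}\label{eq:main}
\big|V^{N,i}(t,z)-U(t,z^i,m_z)\big|+\big|b^{N,i}(t,z)+U_y(t,z^i,m_z)[k_t]\big|\le\frac CN
\end{equation}
for all $i\le N$, $t\in[0,T]$ and $z\in\cC^N$. The same bound holds for every classical solution $V$ of \eqref{eq:nash} with $[V]_2\le L'$, with $C$ depending also on $L'$.
\end{Theorem}

\begin{proof}
Existence is Theorem \ref{thm:master}. By Proposition \ref{prop:unique}, two classical solutions differ by $O(N^{-1/2})$ at the points $(t,z^1,m_z)$ with $z\in\cC^N$. Letting $N\to\infty$ shows that they coincide. Estimate \eqref{eq:main} follows from \eqref{eq:rate} and \eqref{eq:proj}. The last assertion follows from Lemma \ref{lem:stab} with $r=0$.
\end{proof}

\begin{Example}[The rate is optimal]
Take $F=0$ and $G(x,\mu)=\int x'\mu(dx')$, which satisfy (A1) and (A2). The iterates of Section \ref{sec:nash} are then affine in $z$, and one finds
\[
U(t,y,\mu)=\int v(T)\,\mu(dv),\qquad V^{N,i}(t,z)=U(t,z^i,m_z)-\Big(\frac1N-\frac1{2N^2}\Big)\int_0^{T-t}K(u)^2du .
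\]
So the error in the values is exactly of order $1/N$, unless $K=0$ almost everywhere on $[0,T]$.
\end{Example}

We end with the model of \cite{FZ}, where $\theta=\delta_0-\delta_\tau$, $\sigma_0=0$, $F=\frac\epsilon2(x-\bar\mu)^2$ and $G=\frac c2(x-\bar\mu)^2$. Here $\epsilon>0$, $c\ge0$, and a bar denotes the mean. In our coordinates, the solutions computed in \cite{CFMS,FZ} are
\[
V^{N,i}(t,z)=Q_\zeta(t,z^i-\bar z)+\Big(1-\frac1N\Big)q_\zeta(t),\qquad U(t,y,\mu)=Q_1(t,y-\bar\mu)+q_1(t),
\]
with $\zeta=1-N^{-2}$ and $q_\zeta(t)=\sigma^2\int_t^TQ_\zeta(s,\one)\,ds$. The quadratic form $Q_\zeta$ solves the Riccati equation
\begin{equation}\label{eq:ricc}
\partial_tQ_\zeta-\frac\zeta2\big(\nabla Q_\zeta[k_t]\big)^2+\frac\epsilon2y(t)^2=0,\qquad Q_\zeta(T,y)=\frac c2y(T)^2 .
\end{equation}
As in \cite{FZ}, we now evaluate $U$ at $\nu^i=\frac1{N-1}\sum_{j\ne i}\delta_{z^j}$.

\begin{prop}\label{prop:LQ}
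In this model, for all $N\ge2$, $T$ and $\tau$, and all $i,t,z$,
\[
\Big(1-\frac1N\Big)^2U(t,z^i,\nu^i)\le V^{N,i}(t,z)\le U(t,z^i,\nu^i).
\]
The first inequality is an equality at $t=T$.
\end{prop}

\begin{proof}
Completing the square with \eqref{eq:ricc} shows that
\[
Q_\zeta(t,y)=\min_{a\in L^2(t,T)}\Big\{\int_t^T\Big(\frac{a_s^2}{2\zeta}+\frac\epsilon2x_s^2\Big)ds+\frac c2x_T^2\Big\},\qquad x_s=y(s)+\int_t^sK(s-u)a_u\,du .
\]
Hence $0\le Q_1\le Q_\zeta\le Q_1/\zeta$, and likewise for $q$. Since $z^i-\bar z=(1-1/N)(z^i-\bar\nu^i)$,
\[
U(t,z^i,\nu^i)=(1-1/N)^{-2}Q_1(t,z^i-\bar z)+q_1(t).
\]
Both inequalities now follow from $(1-1/N)^2\le1-1/N\le\zeta$. At $t=T$ we have $Q_\zeta=Q_1$ and $q_\zeta=q_1=0$.
\end{proof}

When $c>0$, the case of equality shows that the constant in the estimate of \cite{FZ} must depend on $z$. A relative bound is therefore the natural statement for quadratic costs.

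\section{Conclusion}\label{sec:concl}

With a delay in the control, the Nash system is degenerate and its differentiated equations lose a derivative. The lost derivative has a coefficient of order $1/N$, and the noise reaches its direction within a time $\tau$. Under (A1) and (A2), these two facts are enough to solve the system for large $N$. The master equation and the rate $1/N$ then follow by comparing a game with its replicas.

We do not prove that the Nash system is solvable for small $N$, nor that the closed-loop equilibrium is unique. Theorem \ref{thm:main} gives convergence for those classical solutions whose first two derivatives have the mean field scaling, uniformly in $N$. Costs of quadratic growth, other than those of Proposition \ref{prop:LQ}, are not covered either. For them the coefficients $D_jV^i$ can be unbounded, and then \eqref{eq:critical} is no longer available.

\appendix

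\section{It\^o's formula and linear equations}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:ito}]
(i) The function $\phi$ is Lipschitz in $t$, uniformly on bounded sets of $z$, and it has a second order expansion in $z$ with a uniform cubic remainder. By finite differences, its first two derivatives are continuous in $(t,z)$ in operator norm. On an interval $[s,s']$ of a partition, write
\[
\phi(s',Z_{s'})-\phi(s,Z_s)=\int_s^{s'}\partial_t\phi(u,Z_{s'})\,du+\big(\phi(s,Z_{s'})-\phi(s,Z_s)\big),
\]
and expand the last difference. The increment of $Z$ is the sum of a finite dimensional Brownian increment and of a term of norm at most $\Theta\int_s^{s'}|\alpha_u|\,du$. The first derivative of $\phi$ is a vector of measures, so it commutes with the integral $\int_s^{s'}k_u\alpha_u\,du$. As the mesh tends to zero, the sums converge as in the finite dimensional proof. The stochastic integral has a bounded integrand, so it is a martingale.

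Only the properties just listed have been used. The argument therefore also applies on $\cC^N$ to the functions $u^i$ associated with a classical solution of \eqref{eq:master}.

(ii) Uniqueness follows from (i). For existence, note that for each Brownian path the flow equation of $b$ is an integral equation with a bounded smooth coefficient. Its solution is smooth in $z$, and by Gronwall's lemma its derivatives of each positive order have deterministic bounds. If $z_n\to z$ boundedly and pointwise, the corresponding controls satisfy
\[
|\alpha_{n,s}-\alpha_s|\le|b(s,Z_s+z_n-z)-b(s,Z_s)|+C_b\int_t^s|\alpha_{n,u}-\alpha_u|\,du .
\]
So $Z_{n,s}\to Z_s$ boundedly and pointwise. Hence
\[
\phi(t,z)=\E\Big[g(Z_T)+\int_t^Tf(s,Z_s)\,ds\Big]
\]
has the properties in $z$ required in $\cS_\infty$. The flow property, and (i) applied on $[t,t']$ to the fixed function $\phi(t',\cdot)$, give
\[
\phi(t,z)-\phi(t',z)=\E\int_t^{t'}\big(\cL^b_s\phi(t',\cdot)+f(s,\cdot)\big)(Z_s)\,ds ,
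\]
where $\cL^b_s$ is the operator at time $s$. Thus $\phi$ is Lipschitz in $t$ on bounded sets of $z$, and its derivatives are continuous in $t$. Replacing $Z_s$ by $z$ and $\phi(t',\cdot)$ by $\phi(s,\cdot)$ in the integral changes it by $o(t'-t)$, uniformly in $t$. Summing over a partition and letting the mesh tend to zero gives the equation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANV}
E. Abi Jaber, E. Neuman, and M. Vo\ss.
\newblock Equilibrium in functional stochastic games with mean-field interaction.
\newblock arXiv:2306.05433, 2023.

\bibitem{Ah}
S. Ahuja.
\newblock Wellposedness of mean field games with common noise under a weak monotonicity condition.
\newblock {\em SIAM J. Control Optim.}, 54, 2016.

\bibitem{BMM}
M. Bansil, A. R. M\'esz\'aros, and C. Mou.
\newblock Global well-posedness of displacement monotone degenerate mean field games master equations.
\newblock arXiv:2308.16167, 2023.

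\bibitem{CDLL}
P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions.
\newblock {\em The Master Equation and the Convergence Problem in Mean Field Games}.
\newblock Annals of Mathematics Studies 201, Princeton University Press, 2019.

\bibitem{CD}
R. Carmona and F. Delarue.
\newblock {\em Probabilistic Theory of Mean Field Games with Applications I \& II}.
\newblock Springer, 2018.

\bibitem{CFMS}
R. Carmona, J.-P. Fouque, S. M. Mousavi, and L.-H. Sun.
\newblock Systemic risk and stochastic games with delay.
\newblock {\em J. Optim. Theory Appl.}, 179, 2018.

\bibitem{CFS}
R. Carmona, J.-P. Fouque, and L.-H. Sun.
\newblock Mean field games and systemic risk.
\newblock {\em Commun. Math. Sci.}, 13(4):911--933, 2015.

\bibitem{CJR}
M. Cirant, J. Jackson, and D. F. Redaelli.
\newblock A non-asymptotic approach to monotone stochastic differential games with many players.
\newblock arXiv:2505.01526, 2025.

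\bibitem{FGS}
S. Federico, F. Gozzi, and A. \'Swi\c{e}ch.
\newblock On mean field games in infinite dimension.
\newblock arXiv:2411.14604, 2024.

\bibitem{FMP}
N. Fontana, M. Martini, and H. Pham.
\newblock Linear-quadratic mean field games with Volterra dynamics.
\newblock arXiv:2610.37622, 2026.

\bibitem{FZ}
J.-P. Fouque and Z. Zhang.
\newblock Mean field game with delay: a toy model.
\newblock arXiv:1807.04795, 2018.

\bibitem{GMMZ}
W. Gangbo, A. R. M\'esz\'aros, C. Mou, and J. Zhang.
\newblock Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity.
\newblock {\em Ann. Probab.}, 50, 2022.

\bibitem{GR}
D. Ghilli and M. Ricciardi.
\newblock Linear quadratic mean field games and master equations in Hilbert spaces with common noise.
\newblock arXiv:2504.00637, version of September 2026.

\bibitem{GM1}
F. Gozzi and F. Masiero.
\newblock Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing.
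\newblock arXiv:1607.06502, 2016.

\bibitem{GM2}
F. Gozzi and F. Masiero.
\newblock Lifting partial smoothing to solve HJB equations and stochastic control problems.
\newblock arXiv:2306.06016, 2023.

\bibitem{JM}
J. Jackson and A. R. M\'esz\'aros.
\newblock Unconditional well-posedness of the master equation for monotone mean field games of controls.
\newblock arXiv:2601.22845, 2026.

\bibitem{LR}
T. Lindvall and L. C. G. Rogers.
\newblock Coupling of multidimensional diffusions by reflection.
\newblock {\em Ann. Probab.}, 14, 1986.

\bibitem{Ni}
L. Nirenberg.
\newblock An abstract form of the nonlinear Cauchy--Kowalewski theorem.
\newblock {\em J. Differential Geom.}, 6, 1972.

\bibitem{SW}
A. \'Swi\c{e}ch and L. Wessels.
\newblock Mean field games in Hilbert spaces with degenerate diffusion: a viscosity solution approach.
\newblock arXiv:2605.12690, 2026.

\bibitem{VZ}
F. Viens and J. Zhang.
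\newblock A martingale approach for fractional Brownian motions and related path dependent PDEs.
\newblock {\em Ann. Appl. Probab.}, 29, 2019.

\bibitem{VK}
R. B. Vinter and R. H. Kwong.
\newblock The infinite time quadratic control problem for linear systems with state and control delays: an evolution equation approach.
\newblock {\em SIAM J. Control Optim.}, 19(1):139--153, 1981.

\end{thebibliography}

\end{document}
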